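\documentclass[11pt,reqno]{amsart}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\numberwithin{equation}{section}

\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ai}{Ai}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Z}{\mathbb{Z}}

\title[Structured Recovery with Fibonacci Spiral Detectors]{Sharp Limits of Structured Sparse Recovery with Fibonacci Spiral Detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Donato and Levinson apply structured iterative hard thresholding (IHT) to plane waves of frequency $\omega$, measured by $M$ detectors on a Fibonacci spiral of radius $R$, and estimate the coherence by a sinc function. We determine the worst-case error of this estimate for large $M$. It is $O(1/M)$ when $M/(\omega R)^2$ stays above the sharp threshold $2\sqrt5/\pi$, and it has exact order $(\omega R/M)^{2/3}$ when $2\sqrt M\le\omega R\le M$. Consequently, on every grid that satisfies their convergence condition with a fixed margin under the sinc estimate, structured IHT stably recovers $c(M/\omega R)^{2/3}$ sources. For $C\sqrt M\le \omega R\le M$, no algorithm and no other spiral angle can improve this uniform guarantee by more than a constant factor. We show this by constructing $O((M/\omega R)^{2/3})$ plane waves that are nearly orthonormal on the sphere, but have a superposition that is nearly invisible to the detectors.
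\end{abstract}

\maketitle

\section{Introduction}

Coherence is one of the few tools in sparse recovery that can be applied directly to a given sensing matrix. For iterative hard thresholding (IHT) \cite{BD}, a coherence below $1/(3k)$ ensures that every $k$-sparse vector is recovered \cite{Maleki,Wang}. Conditions of this kind typically certify at most about $\sqrt M$ nonzero entries from $M$ measurements. The Dirac comb shows that this limit can be real \cite{DS}, but for most matrices it is far too pessimistic.

Donato and Levinson \cite{DL} extend the coherence theory to vectors with known sparsity levels on disjoint index sets. They apply the resulting structured IHT algorithm to an inverse source problem (ISP), in which plane waves of frequency $\omega$ are measured on a sphere of radius $R$. Their $M$ detectors lie on a Fibonacci spiral, a standard way to spread points evenly on a sphere \cite{HMS,SP}. To estimate the coherence, they take $M$ to be large and replace the sum over the detectors by an integral, which gives a sinc function. In their simulations the algorithm does much better than the theory predicts. This raises two questions. How large must $M$ be for the sinc estimate to hold? And how much could the guarantee for this problem gain from a better analysis or a better algorithm?

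In this paper, we answer both questions in the worst case over source directions. The error of the sinc estimate is $O(1/M)$ when $M/(\omega R)^2$ stays above $2\sqrt5/\pi$, and it is at least of order $M^{-5/12}$ when the ratio stays below this value. For $2\sqrt M\le\omega R\le M$ and large $M$, the error has exact order $(\omega R/M)^{2/3}$. It follows a staircase indexed by the Fibonacci numbers, whose heights we compute asymptotically. It follows that the guarantee predicted by the sinc estimate is valid for up to $c(M/\omega R)^{2/3}$ sources.

Our main construction shows that this order cannot be improved when $C\sqrt M\le\omega R\le M$. We give $O((M/\omega R)^{2/3})$ directions for which the sinc estimate predicts almost orthonormal columns, while the true matrix is almost singular. The amplitudes then cannot be stably recovered by any method, even if the directions are known. The construction works for every spiral angle. In this range the uniform guarantee is therefore limited to $O(M^{1/3})$ sources, well short of the usual square root, and the limit decreases as the frequency grows.

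Several earlier works are related. The closest general estimate that we know of for Fibonacci points on the sphere is the cap discrepancy bound $D=O(M^{-1/2})$ of \cite{ABD}, proved for the rational version of the spiral. Integration by parts turns a discrepancy $D$ into an error $4\omega RD$ in the sinc estimate, so this bound says nothing once $\omega R\ge\sqrt M$. Since $D\ge cM^{-3/4}$ for every point set \cite{Beck}, that argument cannot reach the order found here. Fibonacci quadrature for smooth functions on the sphere is studied in \cite{HN}. The use of Poisson summation to analyze nonuniform arrays goes back to \cite{Ishimaru}. Aliasing is studied for circular arrays in \cite{Sambon} and for planar spirals in \cite{JNR}, and the coherence of sampled spherical harmonics is studied in \cite{BBM}. Coherence sums for the continuous sinc kernel are estimated in \cite{FN}. The exponent $2/3$ in that work comes from the packing of the sources, while ours comes from the detectors. Our construction borrows the end-fire array from antenna theory \cite{HW}, with sources in the role of the antenna elements.

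Section 2 describes the ISP and the spiral, and collects the facts that we need. Section 3 analyzes the error of the sinc estimate. Section 4 contains the recovery guarantee and the matching construction, which does not depend on Section 3. Open questions are discussed in Section 5.

\section{Background and the Spiral Array}

We write $\sinc y=\sin(y)/y$ and use the dimensionless parameters
\[
\lambda=\omega R\ ,\qquad \sigma=\lambda/M\ .
\]
The notation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Constants are positive and absolute unless a dependence is indicated.

\subsection{Structured IHT for the Inverse Source Problem}
Let the detectors be located at $R\bd_m$ for $M$ unit vectors $\bd_m\in\mathbb R^3$. Given a grid of unit vectors $\Phi_1,\dots,\Phi_N$, the column-normalized sensing matrix is
\[
A_{mj}=M^{-1/2}e^{i\lambda\bd_m\cdot\Phi_j}\ .
\]
The data are $b=Ax^*+\epsilon$. The indices are partitioned into sets $S_1,\dots,S_L$, the vector $x^*\in\mathbb C^N$ has $k_l$ nonzero entries in $S_l$, and $k=\sum_lk_l$. Structured IHT obtains $x^{(t+1)}$ from $x^{(t)}+A^*(b-Ax^{(t)})$ by keeping the $k_l$ entries of largest modulus in each $S_l$.

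The restricted coherence $\mu_{l,l'}$ is the maximum of $|(A^*A)_{ij}|$ over $i\in S_l$ and $j\in S_{l'}$ with $i\ne j$. Lemmas 3.4 and 3.5 of \cite{DL} give
\begin{equation}\label{eq:step}
\|x^{(t+1)}_{S_l}-x^*_{S_l}\|_1\le 3k_l\sum_{l'=1}^L\mu_{l,l'}\|x^{(t)}_{S_{l'}}-x^*_{S_{l'}}\|_1+3k_l\|A^*\epsilon\|_\infty\ .
\end{equation}
This yields linear convergence when $\rho+(L-1)\tilde\rho<1$ \cite[Corollary 3.6]{DL}, where
\[
\rho=\max_l3k_l\mu_{l,l}\ ,\qquad\tilde\rho=\max_{l\ne l'}3k_l\mu_{l,l'}\ .
\]

The Gram matrix has entries $(A^*A)_{ij}=F(\lambda(\Phi_j-\Phi_i))$, where
\[
F(\xi)=\frac1M\sum_me^{i\xi\cdot\bd_m}\ .
\]
In \cite[Section 4.2]{DL} this sum is approximated by the spherical mean $\sinc|\xi|$. We write $\rho_\infty$ and $\tilde\rho_\infty$ for the values of $\rho$ and $\tilde\rho$ under this approximation, and we set $\mu_\infty=\max_{i\neq j}|\sinc(\lambda|\Phi_i-\Phi_j|)|$. The largest error over all pairs of directions is
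\[
E(M,\lambda)=\max_{|\xi|\le2\lambda}\big|F(\xi)-\sinc|\xi|\big|\ .
\]

\subsection{Spiral Arrays}
The spiral with angle $2\pi\alpha$ consists of the points
\begin{equation}\label{eq:spiral}
\bd_m=\Big(\sqrt{1-z_m^2}\cos\theta_m,\ \sqrt{1-z_m^2}\sin\theta_m,\ z_m\Big),\quad z_m=\frac{2m}M,\quad\theta_m=2\pi\alpha m\ ,
\end{equation}
where $m$ runs from $-(M-1)/2$ to $(M-1)/2$ in unit steps. By the Fibonacci spiral we mean the case $\alpha=(\sqrt5-1)/2$, which for odd $M$ is the grid of \cite{SP}. We associate to the spiral the lattice
\[
\Lambda=\{(n,q):\ q=\pi M(n\alpha-p),\ \ n,p\in\Z\}\ ,
\]
which has covolume $\pi M$. It records the fact that, at the detectors, oscillation in azimuth cannot be told apart from oscillation in height:
\begin{equation}\label{eq:alias}
e^{iqz_m}=(-1)^{p(M-1)}e^{in\theta_m}\qquad\text{for all } m\ .
\end{equation}

For the Fibonacci spiral and $n\neq0$, the number
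\[
(p-n\alpha)(p-n\alpha+\sqrt5n)=p^2+pn-n^2
\]
is a nonzero integer. Taking $p$ nearest to $n\alpha$, we find that every $(n,q)\in\Lambda$ with $n\ne0$ satisfies
\begin{equation}\label{eq:dioph}
|q|\ge\frac{\pi M}{\sqrt5|n|+1/2}\ge\frac M{|n|}\ .
\end{equation}
The integer is $\pm1$ for consecutive Fibonacci numbers $p$ and $n$, so $n|q|/M\to\pi/\sqrt5$ along such pairs. Nonzero lattice points with $n=0$ have $|q|\ge\pi M$. It follows that distinct lattice points are at least $\sqrt M$ apart, and that for intervals $I,I'$ with $|I|\ge1$,
\begin{equation}\label{eq:box}
\#\big(\Lambda\cap(I\times I')\big)\le1+|I||I'|/M\ .
\end{equation}

\subsection{Bessel Functions}
We use the following classical estimates, for $y>0$ and $\nu\in\{0,\frac12,1,\dots\}$.
\begin{enumerate}[(B1)]
\item $|J_\nu(y)|\lesssim\min\{1,\ y^{-1/3},\ |y^2-\nu^2|^{-1/4}\}$. See \cite{Landau} and \cite[\S8.5, \S13.74]{Watson}.
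\item For each $\beta<1$ there is a $c_\beta$ such that $|J_\nu(y)|\le e^{-c_\beta\nu}$ when $y\le\beta\nu$ \cite[\S10.14]{DLMF}.
\item $|J_\nu(y)|\le b_0\nu^{-1/3}$ for $\nu>0$, where $b_0=2^{1/3}\max\Ai=0.6748\ldots$ and $\Ai$ is the Airy function \cite{Landau}.
\item As $\nu\to\infty$, $J_\nu(\nu+a\nu^{1/3})=2^{1/3}\nu^{-1/3}\Ai(-2^{1/3}a)+O(1/\nu)$, uniformly for bounded $a$ \cite[\S\S10.19--10.20]{DLMF}.
\item For large $\nu$, every point of $[2\nu,50\nu]$ is within $O(1)$ of a zero $y_0$ of $J_\nu$, and $|J_{\nu-1}(y_0)|=|J'_\nu(y_0)|\asymp\nu^{-1/2}$. This follows from Debye's expansions \cite[\S10.19]{DLMF}.
\end{enumerate}
For an integer $n\ne0$, let $B_n(y)=\max_\pm|J_{(|n|\pm1)/2}(y/2)|$. By (B1),
\begin{equation}\label{eq:Bn}
B_n(y)\lesssim y^{-1/4}\big(\big|y-|n|\big|+y^{1/3}\big)^{-1/4}\qquad\text{for } y\ge1/2\ .
\end{equation}
Using this for $y\ge2|n|$, and the boundedness of $B_n$ otherwise, we also have $B_n(y)\lesssim(|n|/y)^{1/2}$ for all $y>0$.

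\section{Analysis of the Coherence}

Throughout this section the detectors lie on the Fibonacci spiral. The first theorem identifies the frequency at which aliasing begins.

\begin{theorem}\label{thm:threshold}
Let $\gamma=\pi/(2\sqrt5)=0.7024\ldots$ and $0<\delta<1$.
\begin{enumerate}[(i)]
\item If $\lambda^2\le(1-\delta)\gamma M$, then $E(M,\lambda)\le C_\delta\lambda M^{-3/2}\le C_\delta/M$.
\item If $\lambda^2\ge(1+\delta)\gamma M$ and $M\ge M_0(\delta)$, then $E(M,\lambda)\ge cM^{-5/12}$.
\end{enumerate}
\end{theorem}

To describe the error at higher frequencies, define
\[
n_*(\lambda)=\min\{n\ge1:\ n^2+q^2\le4\lambda^2\text{ for some }(n,q)\in\Lambda\}\ ,
\]
with $n_*=\infty$ if there is no such point. When it is finite, $n_*$ is the denominator of a best approximation to $\alpha$, and hence a Fibonacci number. By \eqref{eq:dioph},
\begin{equation}\label{eq:nstar}
n_*(\lambda)\ge M/(2\lambda)\ .
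\end{equation}

\begin{theorem}\label{thm:stair}
Let $\kappa=2^{-1/3}\pi b_0^2=1.135\ldots$ and $0<\delta<1$. For all $0<\lambda\le M$,
\[
\frac{\kappa}{n_*((1-\delta)\lambda)^{2/3}}-C_\delta\sigma^{5/6}\ \le\ E(M,\lambda)\ \le\ \frac{\kappa}{n_*((1+\delta)\lambda)^{2/3}}+C_\delta\sigma^{5/6}\ .
\]
\end{theorem}

The proofs rest on three lemmas. The first expands $F$ as a sum over $\Lambda$ whose terms have a closed form. The second removes the terms that decay exponentially, and the third shows that at most one of the remaining terms is significant. In all three we assume $|\xi|\le2\lambda\le2M$ and write $\xi=(r\cos\psi,r\sin\psi,s)$. By continuity it is enough to consider $r>0$. We define
\[
I_n(r,\tau)=\frac12\int_{-1}^1J_n\big(r\sqrt{1-z^2}\big)e^{i\tau z}\,dz\ ,
\]
so that $I_{-n}=(-1)^nI_n$, and we set
\[
X=\sqrt{r^2+\tau^2}+|\tau|\ ,\qquad Y=\sqrt{r^2+\tau^2}-|\tau|\ .
\]
Note that $XY=r^2$, $X-Y=2|\tau|$, and $Y\le r\le X$. For a lattice point $(n,q)$, these quantities are always evaluated at $\tau=s+q$.

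\begin{lemma}\label{lem:expand}
We have $F(\xi)=\sum_{n\in\Z}i^ne^{-in\psi}F_n(r,s)$, where
\begin{equation}\label{eq:poisson}
F_n(r,s)=\sum_{p\in\Z}(-1)^{p(M-1)}I_n\big(r,s+\pi M(n\alpha-p)\big)
\end{equation}
and the sum over $p$ is taken symmetrically. For $n\ge0$,
\begin{equation}\label{eq:closed}
I_n(r,\tau)=\frac{\pi r}{2(X+Y)}\Big[J_{\frac{n-1}2}\big(\tfrac X2\big)J_{\frac{n+1}2}\big(\tfrac Y2\big)+J_{\frac{n+1}2}\big(\tfrac X2\big)J_{\frac{n-1}2}\big(\tfrac Y2\big)\Big]\ .
\end{equation}
Moreover, $F_0(r,s)=\sinc|\xi|+O(\sigma^2)$.
\end{lemma}

\begin{proof}
Since $\theta_m=\pi M\alpha z_m$, the Jacobi--Anger expansion gives the stated Fourier series in $\psi$, with
\[
F_n(r,s)=\frac1M\sum_mJ_n\big(r\sqrt{1-z_m^2}\big)e^{i(s+\pi Mn\alpha)z_m}\ .
\]
Regard the summand as a function of $z$, extended by zero outside $[-1,1]$. It has bounded variation, and it is continuous at all points $2m/M$ with $m\in\Z+(M-1)/2$. Poisson summation gives \eqref{eq:poisson}.

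Let $\nu=(n+1)/2$. Formula 6.688.1 of \cite{GR} states that
\[
\int_0^{\pi/2}J_{2\nu}(r\sin\phi)\cos(\tau\cos\phi)\,d\phi=\frac\pi2J_\nu\big(\tfrac X2\big)J_\nu\big(\tfrac Y2\big)\ .
\]
Apply $\partial_r+2\nu/r$ to both sides, and use $J_\nu'(y)+(\nu/y)J_\nu(y)=J_{\nu-1}(y)$. The left side becomes $I_n(r,\tau)$. The right side becomes the expression in \eqref{eq:closed}, because
\[
\partial_r\frac X2=\partial_r\frac Y2=\frac r{X+Y}\ ,\qquad\frac{2\nu}r=\frac r{X+Y}\Big(\frac{2\nu}X+\frac{2\nu}Y\Big)\ .
\]

For $n=0$, formula \eqref{eq:closed} reads $I_0(r,\tau)=\sinc\sqrt{r^2+\tau^2}$. The term $p=0$ of $F_0$ is therefore $\sinc|\xi|$. For $p\ne0$, the number $\tau_p=s-\pi Mp$ satisfies $|\tau_p|\ge M|p|$, and
\[
I_0(r,\tau_p)=(-1)^{Mp}\,\frac{\sin s}{\tau_p}+O(r^2/\tau_p^2)\ .
\]
Since $\tau_p^{-1}+\tau_{-p}^{-1}=2s/(\tau_p\tau_{-p})$, the terms $p$ and $-p$ together contribute $O(\sigma^2/p^2)$. Summing over $p$ completes the proof.
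\end{proof}

In particular, for $n\ne0$,
\begin{equation}\label{eq:major}
|I_n(r,\tau)|\lesssim\frac rX\,B_n(X)B_n(Y)\ .
\end{equation}

\begin{lemma}\label{lem:tail}
Fix $c_0,C_0>0$. The sum of $|I_n(r,s+q)|$ over the lattice points with $n\ne0$ and $B_n(Y)\le C_0e^{-c_0|n|}$ is $O(\lambda M^{-3/2}+\sigma^2)$, with a constant depending only on $c_0$ and $C_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:major} and $X\ge\max\{r,2|\tau|\}$, each term is
\[
O\big(|n|^{1/2}e^{-c_0|n|}\min\{1,r|\tau|^{-3/2}\}\big)\ .
\]
For fixed $n$, the values of $q$ are spaced $\pi M$ apart. If $|n|\le1/(4\sigma)$, then $|q|\ge M/|n|\ge4\lambda$, so $|\tau|\ge|q|/2$. The minimum then sums over $q$ to $O(\lambda(|n|/M)^{3/2})$. For larger $|n|$ it sums to $O(1)$. The total is $O(\lambda M^{-3/2}+e^{-c_0/(8\sigma)})$, which implies the claim.
\end{proof}

We call a lattice point \emph{resonant} for $\xi$ if
\[
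0<|n|<2Y\ ,\qquad X<4r\ ,\qquad|\tau|<M/(8r)\ .
\]

\begin{lemma}\label{lem:one}
At most one lattice point is resonant for $\xi$. If $(n,q)$ is resonant, then
\[
\big|F(\xi)-\sinc|\xi|\big|=|I_n(r,s+q)|+O(\sigma^{5/6})\ .
\]
If no point is resonant, the left side is $O(\sigma^{5/6})$.
\end{lemma}

\begin{proof}
By (B2) and Lemma \ref{lem:tail}, the points with $|n|\ge2Y$ contribute $O(\sigma)$. We may thus restrict attention to points with $0<|n|<2Y$, and assume that one exists. Then $r\ge Y>1/2$, and
\[
M\le|nq|\le2Y(|\tau|+2\lambda)\le r^2+4r\lambda\le6r\lambda\ .
\]
Hence $1/r\lesssim\sigma$ and $M^{-1/2}\lesssim\sigma$. Together with $r/M\le2\sigma$, this gives
\begin{equation}\label{eq:errors}
r^{-5/6}+r^{1/6}M^{-1/2}+r/M+r^{-1/3}M^{-1/4}\lesssim\sigma^{5/6}\ .
\end{equation}
Two resonant points would differ by less than $4r$ in $n$ and by less than $M/(4r)$ in $q$. No nonzero lattice vector is this small, by \eqref{eq:dioph} and $4r>1$. It remains to bound the sum over the nonresonant points by the left side of \eqref{eq:errors}. In doing so we may fix the signs of $n$ and $\tau$.

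First consider the points with $2^jr\le X<2^{j+1}r$, where $j\ge2$. Put $T=2^jr$ and $H=2^{-j}r$. These points satisfy $|\tau|<T$, $H/2<Y\le H$, and $|n|\le X/8$, and they exist only if $H>1/2$. By \eqref{eq:Bn} and \eqref{eq:major},
\begin{equation}\label{eq:outer}
|I_n|\lesssim rT^{-3/2}H^{-1/4}\big(\big|Y-|n|\big|+H^{1/3}\big)^{-1/4}\ .
\end{equation}
We count the points with $|Y-|n||\le w$, where $w\ge1/2$. Let $w'=\max\{w,2^{-j}\sqrt M\}$. Since $Y$ is monotone in $|\tau|$, the range of $\tau$ splits into $O(1+H/w')$ intervals on each of which $Y$ varies by at most $w'$. Over each of these, $n$ is confined to an interval of length $3w'$. By \eqref{eq:box}, the count is
\[
O\Big(1+\frac H{w'}+\frac{w'T}M\Big)=O\Big(1+\frac r{\sqrt M}+\frac{wT}M\Big)\ .
\]
All the points under consideration have $|Y-|n||\le H$. Summing \eqref{eq:outer} over dyadic values of $w$, starting from $H^{1/3}$, gives at most a constant times
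\[
\frac r{T^{3/2}}\Big[H^{-1/3}\Big(1+\frac r{\sqrt M}\Big)+\frac{H^{1/2}T}M\Big]=2^{-7j/6}\Big(r^{-5/6}+\frac{r^{1/6}}{\sqrt M}\Big)+2^{-j}\frac rM\ .
\]
The sum over $j$ is $O(\sigma^{5/6})$ by \eqref{eq:errors}.

Now consider the points with $X<4r$, for which $X\asymp Y\asymp r$. Put $u=X-|n|$ and $v=Y-|n|$. Then $|u|,|v|\le4r$, and
\begin{equation}\label{eq:inner}
|I_n|\lesssim r^{-1/2}\big(|u|+r^{1/3}\big)^{-1/4}\big(|v|+r^{1/3}\big)^{-1/4}\ .
\end{equation}
The lattice point is recovered from $(u,v)$ by the Lipschitz formulas
\begin{equation}\label{eq:uv}
|\tau|=\frac{u-v}2\ ,\qquad|n|=\sqrt{r^2+\tau^2}-\frac{u+v}2\ .
\end{equation}
Tile the $(u,v)$ plane by squares of side $\sqrt M$ centered at the points of $\sqrt M\,\Z^2$. Because lattice points are $\sqrt M$ apart, each square contains $O(1)$ of them. We have
\[
\sum_{1\le j\le8r/\sqrt M}(j\sqrt M)^{-1/4}\lesssim r^{3/4}M^{-1/2}\ .
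\]
The squares other than the central one therefore contribute at most a constant times
\[
r^{-1/2}\big(r^{-1/12}\cdot r^{3/4}M^{-1/2}+r^{3/2}M^{-1}\big)=r^{1/6}M^{-1/2}+r/M\ .
\]
A nonresonant point in the central square has $\max\{|u|,|v|\}\ge|\tau|\ge M/(8r)$. By \eqref{eq:inner} it contributes $O(r^{-1/3}M^{-1/4})$. All of these terms appear in \eqref{eq:errors}.
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
For any lattice point, $r^2=Y^2+2Y|\tau|$ and $|\tau|\ge|q|-|s|$. Hence
\begin{equation}\label{eq:Yq}
|\xi|^2\ge2Y|q|+(Y-|s|)^2\ge2Y|q|\ .
\end{equation}
Under the hypothesis of (i), this inequality and \eqref{eq:dioph} give
\[
\frac Y{|n|}\le\frac{2\lambda^2}{|nq|}\le(1-\delta)\Big(1+\frac1{2\sqrt5|n|}\Big)\ ,
\]
which is at most $1-\delta/2$ when $|n|\ge1/\delta$. By (B2) for large $|n|$ and (B1) for the rest, Lemma \ref{lem:tail} covers every lattice point with $n\ne0$, with constants depending on $\delta$. Since $\sigma^2\le\lambda M^{-3/2}$ in this range, (i) follows from Lemma \ref{lem:expand}.

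For (ii), choose a Fibonacci number $n\in[\sqrt M/4,\sqrt M/2]$ and a lattice point $(n,q)$ with $n|q|=(2\gamma+o(1))M$. Let $\nu=(n+1)/2$. For large $M$ we have $2\nu\le|q|-\nu\le50\nu$, so (B5) provides a zero $y_0=|q|-\nu+O(1)$ of $J_\nu$. Define $r$ and $s$ by
\[
r=2\sqrt{\nu y_0}\ ,\qquad s+q=\sgn(q)(y_0-\nu)\ .
\]
Then $X=2y_0$, $Y=2\nu$, and $|s|=2\nu+O(1)$. Thus, for large $M$,
\[
|\xi|^2=2n|q|+O(\sqrt M)=(4\gamma+o(1))M\le4\lambda^2\ .
\]
By \eqref{eq:closed}, (B4) and (B5),
\[
|I_n(r,s+q)|\asymp|J_{\nu-1}(y_0)|\,J_\nu(\nu)\asymp\nu^{-5/6}\asymp M^{-5/12}\ .
\]
Every other lattice point $(n,q')$ with the same $n$ has $|q'|\ge\pi M/2$, and so has $Y=O(1)$ by \eqref{eq:Yq}. By (B2) and Lemma \ref{lem:tail}, applied with $|\xi|/2$ in place of $\lambda$, these points contribute $O(1/M)$. Therefore $|F_n(r,s)|\gtrsim M^{-5/12}$. Finally $|F_n(r,s)|\le E(M,\lambda)$, since $i^nF_n$ is a Fourier coefficient of $F(\xi)-\sinc|\xi|$ as a function of $\psi$.
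\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stair}]
As $0\le E\le2$, we may assume that $\sigma$ is small in terms of $\delta$.

For the upper bound, Lemma \ref{lem:one} leaves only a resonant point $(n,q)$ to consider. Suppose first that it lies in the disc of radius $2(1+\delta)\lambda$ about the origin. Then $|n|\ge n_*((1+\delta)\lambda)\ge1/(4\sigma)$, and \eqref{eq:closed} and (B3) give
\[
|I_n|\le\frac\pi2b_0^2\Big(\frac{n^2-1}4\Big)^{-1/3}=\kappa|n|^{-2/3}+O(\sigma)\ .
\]
If it lies outside this disc, then $(|n|,q)$ is at distance at least $2\delta\lambda\ge\delta r$ from $(r,-s)$. By \eqref{eq:uv} this forces $|u|+|v|\gtrsim\delta r$. Now \eqref{eq:inner} and \eqref{eq:errors} give
\[
|I_n|\lesssim\delta^{-1/4}r^{-5/6}\lesssim\delta^{-1/4}\sigma^{5/6}\ .
\]

For the lower bound, we may assume that $n=n_*((1-\delta)\lambda)$ is finite. Let $(n,q)$ be a lattice point that attains the minimum, so that $1/(2\sigma)\le n\le2\lambda$. Let $a_0>0$ maximize $\Ai(-2^{1/3}a)$, and take
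\[
s=-q\ ,\qquad r=n+2a_0(n/2)^{1/3}\ .
\]
For small $\sigma$ we have $r-n\le\delta n\le2\delta\lambda$, so $|\xi|\le2\lambda$. The point $(n,q)$ is resonant, with $\tau=0$ and $X=Y=r$. By \eqref{eq:closed} and (B4),
\[
I_n(r,0)=\frac\pi2J_{\frac{n-1}2}\big(\tfrac r2\big)J_{\frac{n+1}2}\big(\tfrac r2\big)=\kappa n^{-2/3}+O(1/n)\ .
\]
Lemma \ref{lem:one} completes the proof.
\end{proof}

The following corollary records the order of the error without reference to $n_*$.

\begin{corollary}\label{cor:order}
For all $0<\lambda\le M$, we have $E(M,\lambda)\le C(\lambda/M)^{2/3}$. If $M$ is sufficiently large and $2\sqrt M\le\lambda\le M$, then also $E(M,\lambda)\ge c(\lambda/M)^{2/3}$.
\end{corollary}

\begin{proof}
Take $\delta=1/2$ in Theorem \ref{thm:stair}. The upper bound follows from \eqref{eq:nstar}. For the lower bound, consider the closed ellipse about the origin with semiaxes $4M/\lambda$ in $n$ and $\lambda$ in $q$. It has area $4\pi M$, so by Minkowski's theorem it contains a nonzero lattice point. This point has $n\ne0$, because $\lambda<\pi M$. The ellipse lies in the disc of radius $\lambda$, so $n_*(\lambda/2)\le4/\sigma$. This proves the claim when $\sigma$ is at most an absolute constant $\sigma_0$. For $\sigma>\sigma_0$ and large $M$, use $E(M,\lambda)\ge E(M,\sigma_0M)$.
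\end{proof}

We remark that the exponent $2/3$ has a geometric explanation. By \eqref{eq:alias}, the relevant phase near the equator is $n(\sqrt{1-z^2}\sin\theta-\theta)$. Its Taylor expansion begins with the cubic $-n(\theta^3/6+\theta z^2/2)$, which is the hyperbolic umbilic of diffraction theory \cite[Chapter 36]{DLMF}. The detectors in a cap of radius about $n^{-1/3}$ therefore add in phase, and they make up a fraction of about $n^{-2/3}$ of the array. In the next section we aim a beam at this cap.

\section{Limits of Recovery}

\subsection{A Guarantee for Structured IHT}
The bounds on $E$ show when the sinc estimate may be used in the theory of \cite{DL}.

\begin{theorem}\label{thm:guarantee}
Let the detectors lie on the Fibonacci spiral, let $\lambda\le M$, and suppose that the grid and its index sets satisfy
\begin{equation}\label{eq:ideal}
\rho_\infty+(L-1)\tilde\rho_\infty\le1/2\ .
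\end{equation}
There is an absolute constant $c$ such that, if $k\le c(M/\lambda)^{2/3}$, then structured IHT satisfies
\begin{equation}\label{eq:guarantee}
\|x^{(t)}-x^*\|_1\le(3/4)^t\|x^{(0)}-x^*\|_1+12k\|A^*\epsilon\|_\infty\ .
\end{equation}
If $\lambda^2\le(1-\delta)\gamma M$, the same conclusion holds for $k\le c_\delta M$.
\end{theorem}

\begin{proof}
Each $\mu_{l,l'}$ exceeds its sinc estimate by at most $E(M,\lambda)$. Hence, for every $l'$,
\[
\sum_l3k_l\mu_{l,l'}\le\rho_\infty+(L-1)\tilde\rho_\infty+3kE(M,\lambda)\le3/4\ ,
\]
by Corollary \ref{cor:order} or Theorem \ref{thm:threshold}(i). Sum \eqref{eq:step} over $l$ and iterate.
\end{proof}

Condition \eqref{eq:ideal} allows fine grids. With one source in each set, it holds whenever directions in the same set are at least $12/\lambda$ apart and different sets are at least $12k/\lambda$ apart.

\subsection{Nearly Invisible Sources}
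The proof above treats every pair of sources as if it had the worst possible correlation, so one might expect the result to be wasteful. The next theorem shows that only a constant factor is lost.

\begin{theorem}\label{thm:invisible}
For every $0<\eta<1$ there is a constant $C_\eta$ with the following property. Let the detectors lie on a spiral \eqref{eq:spiral} with any $\alpha\in\mathbb R$, and let $C_\eta\sqrt M\le\lambda\le M$. Then there are
\[
k\le C_\eta(M/\lambda)^{2/3}
\]
directions, half on each of two circular arcs, and a vector $x\in\mathbb C^k$ with no zero entries, such that
\begin{equation}\label{eq:invisible}
k\mu_\infty\le\eta\ ,\qquad\|Ax\|_2\le\eta\|x\|_2\ ,\qquad k\|A^*Ax\|_\infty\le\eta\|x\|_1\ .
\end{equation}
\end{theorem}

The first inequality implies that the Gram matrix of these plane waves on the whole sphere is within $\eta$ of the identity in operator norm. The second says that their Gram matrix at the detectors has an eigenvalue of at most $\eta^2$. We carry out the construction in a lemma, which isolates the two properties of the array that are needed.

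\begin{lemma}\label{lem:beam}
For $0<\eta<1$ and $B\ge1$ there is an integer $K=K(\eta,B)\ge2$ with the following property. Let $n\ge K$ and $\lambda\ge Kn$, and let the $M$ unit vectors $\bd_m$, with heights $z_m$, satisfy these conditions.
\begin{enumerate}[(a)]
\item For each horizontal unit vector $\bw$, there are a vector $\bv\perp\bw$ with $n\le|\bv|\le\lambda$ and a complex number $\chi$ with $|\chi|=1$ such that
\[
|e^{i\bv\cdot\bd_m}-\chi|\le Bn|\bd_m-\bw|^3\qquad\text{for all }m\ .
\]
\item For each $y\ge1/n$, at most $ByM$ of the vectors have $|z_m|\le y$.
\end{enumerate}
Then \eqref{eq:invisible} holds for some $k\le Kn^{2/3}$ directions, half on each of two circular arcs, and some $x$ with no zero entries.
\end{lemma}

\begin{proof}
Implied constants in this proof depend only on $B$. We choose a large $W\geq1$ in terms of $\eta$ and $B$, and then a large $K$ in terms of $W$, $\eta$ and $B$. Put
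\[
P=\lceil W^3n^{2/3}\rceil\ ,\qquad k=2P\ .
\]
For large $K$ we have $W\le P\le n$, $P^3\le\lambda^2$, and $k\le Kn^{2/3}$.

\emph{The directions.} Fix a horizontal unit vector $\bw$, to be chosen at the end, and take $\bv$ and $\chi$ from (a). Let $\be$ be a unit vector orthogonal to $\bv$ and $\bw$, and let $a=\sqrt{\lambda^2-|\bv|^2/4}\ge\lambda/2$. For $1\le j\le P$, define
\[
\zeta_j=a\sin(\pi j/a)\,\bw+a\cos(\pi j/a)\,\be\ ,\qquad\Phi_j^\pm=\frac{\zeta_j\pm\bv/2}\lambda\ .
\]
The $\Phi^\pm_j$ are unit vectors, and the two arcs are translates of each other. For $j'<j$,
\[
|\zeta_j-\zeta_{j'}|=2a\sin\frac{\pi(j-j')}{2a}=\pi(j-j')+O\big((j-j')^3/\lambda^2\big)\ .
\]
The sinc of this distance is $O(P^2/\lambda^2)$. Directions on different arcs satisfy $\lambda|\Phi_j^+-\Phi_{j'}^-|\ge|\bv|\ge n$. Therefore
\[
k\mu_\infty\lesssim\frac{P^3}{\lambda^2}+\frac Pn\lesssim W^9K^{-2}+W^3K^{-1/3}\ ,
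\]
which gives the first inequality in \eqref{eq:invisible} when $K$ is large.

\emph{The amplitudes.} Fix a smooth function $g$ on $\mathbb R$ that is positive on $(0,1)$ and zero elsewhere. Let
\[
c_j=g\Big(\frac j{P+1}\Big)e^{-i\pi j(1-W/P)}\ ,\qquad f(\bd)=\sum_{j=1}^Pc_je^{i\zeta_j\cdot\bd}\ .
\]
Let $x$ assign the amplitude $c_j$ to $\Phi_j^+$ and $-\chi c_j$ to $\Phi_j^-$. Then $\|x\|_1\asymp\|x\|_2^2\asymp P$. The field $U_m=\sqrt M(Ax)_m$ at the $m$th detector satisfies
\begin{equation}\label{eq:field}
|U_m|=|f(\bd_m)|\,|e^{i\bv\cdot\bd_m}-\chi|\ .
\end{equation}

\emph{The beam.} We show that $f$ is small wherever the second factor in \eqref{eq:field} is not. For a unit vector $\bd$, put
\[
h=1-\bw\cdot\bd\in[0,2]\ ,\qquad\bar h=\min\{h,2-h\}\ ,\qquad D=P\dist(h-W/P,\,2\Z)\ .
\]
Then $P\bar h\le D+W$ and $|\be\cdot\bd|^2\le h(2-h)\le2\bar h$. We can write
\[
|f(\bd)|=\Big|\sum_{j\in\Z}G(j)e^{-i\pi j(h-W/P)}\Big|\ ,\qquad G(y)=g\Big(\frac y{P+1}\Big)e^{i\varphi(y)}\ ,
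\]
where
\[
\varphi(y)=\big(a\sin(\pi y/a)-\pi y\big)\,\bw\cdot\bd+a\big(\cos(\pi y/a)-1\big)\,\be\cdot\bd\ .
\]
For $0\le y\le P+1$ and $1\le\ell\le4$, differentiation and $P^3\le\lambda^2$ give
\[
|\varphi^{(\ell)}(y)|\lesssim P^{-\ell}\Big(\frac{P^3}{\lambda^2}+\frac{P^2}\lambda|\be\cdot\bd|\Big)\lesssim P^{-\ell}\sqrt{1+P\bar h}\ .
\]
Hence $|G^{(4)}|\lesssim P^{-4}(D+W)^2$, and the same bound holds for the fourth differences of $G$. We also have $|1-e^{-i\pi(h-W/P)}|\ge2D/P$. Summing by parts four times, we obtain
\[
|f(\bd)|\lesssim P\,\frac{(D+W)^2}{D^4}\lesssim\frac P{D^2}\qquad\text{if }D\ge W\ .
\]
If $D<W$, then $h<2W/P$, because $h-W/P$ is at distance at least $W/P$ from every nonzero even integer. In that case $|\bd-\bw|^2=2h<4W/P$. By (a), the second factor in \eqref{eq:field} is then $O(n(W/P)^{3/2})=O(W^{-3})$, while the first is $O(P)$. In both cases,
\begin{equation}\label{eq:pointwise}
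|U_m|\lesssim\frac P{(W+D)^2}\lesssim\frac P{(W+P\bar h)^2}\ ,
\end{equation}
where $D$ and $\bar h$ are evaluated at $\bd_m$.

\emph{The choice of $\bw$.} Choose the index $m$ and the azimuth of $\bw$ independently and uniformly at random. Let $y\ge1$. If $P\bar h\le y$, then $\bd_m$ is within $\sqrt{2y/P}$ of $\bw$ or $-\bw$. This requires $|z_m|\le\sqrt{2y/P}$, which by (b) has probability $O(\sqrt{y/P})$. For each $m$, it also confines the azimuth of $\bw$ to a set of length $O(\sqrt{y/P})$. Thus $\mathbb P(P\bar h\le y)\lesssim y/P$. Summing over $y=W,2W,4W,\dots$ shows that the right side of \eqref{eq:pointwise} has expectation $O(1/W)$. Hence there is a $\bw$ for which
\[
\frac1M\sum_m|U_m|\lesssim\frac1W\ .
\]
This average bounds every entry of $A^*Ax$. Since also $|U_m|\lesssim P/W^2$, we conclude that
\[
k\|A^*Ax\|_\infty\lesssim\frac PW\lesssim\frac{\|x\|_1}W\ ,\qquad\|Ax\|_2^2\lesssim\frac P{W^3}\lesssim\frac{\|x\|_2^2}{W^3}\ .
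\]
For large $W$ these are the remaining inequalities in \eqref{eq:invisible}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:invisible}]
We verify the hypotheses of Lemma \ref{lem:beam} with an absolute constant $B\geq2$. Let $K=K(\eta,B)$ and $Q=\lceil2\pi KM/\lambda\rceil$. By Dirichlet's theorem there are integers $1\le n_1\le Q$ and $p_1$ with $|n_1\alpha-p_1|\le1/Q$. Take $n=Kn_1$ and $p=Kp_1$. The corresponding lattice point satisfies
\[
K\le n\le8K^2M/\lambda\ ,\qquad|q|\le\lambda/2\ .
\]
If $C_\eta^2\ge8K^3$, then $\lambda\ge Kn$. Condition (b) holds because at most $yM+1$ heights lie in $[-y,y]$ and $n\le M$.

For (a), let $\bw=(\cos\psi,\sin\psi,0)$ and take
\[
\bv=(-n\sin\psi,\ n\cos\psi,\ -q)\ ,\qquad\chi=(-1)^{p(M-1)}e^{-in\psi}\ .
\]
Then $\bv\perp\bw$ and $n\le|\bv|\le\lambda$. Let $\vartheta\in[-\pi,\pi]$ be congruent to $\theta_m-\psi$ modulo $2\pi$. By \eqref{eq:alias},
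\[
e^{i\bv\cdot\bd_m}=\chi\exp\Big(in\big(\sqrt{1-z_m^2}\,\sin\vartheta-\vartheta\big)\Big)\ .
\]
Both $|z_m|$ and $|\vartheta|$ are $O(|\bd_m-\bw|)$, so
\[
\big|\sqrt{1-z_m^2}\,\sin\vartheta-\vartheta\big|\le z_m^2|\vartheta|+|\vartheta|^3/6\lesssim|\bd_m-\bw|^3\ .
\]
This is (a). The lemma now gives \eqref{eq:invisible} with $k\le K(8K^2M/\lambda)^{2/3}$.
\end{proof}

\begin{corollary}\label{cor:nodecoder}
Take the directions of Theorem \ref{thm:invisible} as the grid, and the two arcs as index sets with $k_1=k_2=k/2$. Then $\rho_\infty+\tilde\rho_\infty\le3\eta$, and the following hold.
\begin{enumerate}[(i)]
\item If a map $\Delta$ satisfies $\|\Delta(Ax^*+\epsilon)-x^*\|_1\le\Gamma k\|A^*\epsilon\|_\infty$ for all $x^*$ with this structure and all $\epsilon$, then $\Gamma\ge1/\eta$. The same is true for the bound $\|\Delta(Ax^*+\epsilon)-x^*\|_2\le\Gamma\|\epsilon\|_2$.
\item With $x^*=x$, no noise, and $x^{(0)}=0$, structured IHT satisfies $\|x^{(t)}-x\|_2\ge(1-\eta^2)^t\|x\|_2$.
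\end{enumerate}
\end{corollary}

\begin{proof}
We have $\rho_\infty+\tilde\rho_\infty\le3k\mu_\infty\le 3\eta$. For (i), the two choices $x^*=\pm x$, $\epsilon=\mp Ax$ both produce zero data. In either norm, $\Delta(0)$ is at distance at least $\|x\|$ from one of $\pm x$, so the claims follow from \eqref{eq:invisible}. For (ii), thresholding removes nothing, so $x^{(t)}-x=-(I-A^*A)^tx$. Apply Jensen's inequality to the convex function $y\mapsto(1-y)^{2t}$ and the spectral measure of $A^*A$ at $x/\|x\|_2$, whose mean is at most $\eta^2$.
\end{proof}

For $\eta<1/12$, this grid satisfies \eqref{eq:ideal}, yet no algorithm attains the noise term in \eqref{eq:guarantee}. Replacing $12$ by any other constant changes only $C_\eta$. Thus $(M/\lambda)^{2/3}$ is the exact order of the largest sparsity for which a guarantee like Theorem \ref{thm:guarantee} can hold, throughout the range $C_\eta\sqrt M\le\lambda\le M$.

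\subsection{Comparison to Other Arrays and to Earlier Simulations}
The same obstruction affects arrays with equally spaced latitudes, however the detectors are placed on each circle.

\begin{corollary}
Suppose that all detectors have latitudes in $\beta_0+(\pi/N_0)\Z$, with at most $B_0M/N_0$ detectors at each latitude. For each $0<\eta<1$ there is a constant $C=C(\eta,B_0)$ such that, if $N_0\ge C$ and $\lambda\ge CN_0$, then \eqref{eq:invisible} holds for some $k\le CN_0^{2/3}$ directions and some $x$ with no zero entries.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:beam} with $n=2N_0$, $\bv=(0,0,n)$ and $\chi=e^{in\beta_0}$. A detector at latitude $\beta$ has $e^{in\beta}=\chi$, so
\[
|e^{i\bv\cdot\bd_m}-\chi|\le n|\sin\beta-\beta|\lesssim n|z_m|^3\ .
\]
This gives (a). At most $yN_0+1$ of the latitudes have $|z|\le y$, which gives (b).
\end{proof}

With the usual choice $N_0\asymp\sqrt M$, this is again $O(M^{1/3})$ sources. Random arrays, as is well known \cite{Lo}, have no such resonances. For independent uniform detectors and $\lambda\le M$, Hoeffding's inequality on a $1/M$-net of the ball $|\xi|\le2M$ gives $E(M,\lambda)\lesssim\sqrt{\log M/M}$ with high probability. The proof of Theorem \ref{thm:guarantee} then allows $c\sqrt{M/\log M}$ sources. The limit found here is therefore caused by the regularity of the array.

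Finally, we locate the parameters used in \cite{DL}, assuming the form \eqref{eq:spiral} of the spiral. Since our error terms have unspecified constants, this comparison is only indicative. The pair $(M,\lambda)=(100,4)$ is well below the aliasing threshold. The pair $(100,10)$ is above it, with $n_*=8$. The pairs $(100,88)$ and $(400,275)$ have $n_*=1$. For $(100,275)$ we have $2\lambda>\pi M$, and $|F(0,0,\pi M)|=1$ shows that two distinct directions give parallel columns. The simulations with these last three pairs use only equatorial directions. These have $s=0$, so they avoid the peaks at $s=-q$.

\section{Discussion and Future Works}

We have determined when the sinc estimate of the coherence is valid on a Fibonacci spiral, and how large its error becomes at higher frequencies. For $C\sqrt M\le\omega R\le M$, the coherence theory of structured IHT is optimal up to a constant factor among stable guarantees that hold for all grids satisfying \eqref{eq:ideal}. Going further requires a different array or further restrictions on the sources.

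Our lower bound concerns stability for specially chosen directions and complex amplitudes. It does not rule out exact recovery from noiseless data, and it does not apply to typical sources. It would be useful to know the corresponding limit for sources in the equatorial plane, or for sources separated by much more than the spacing $\pi/(\omega R)$ used on our arcs. The recovery limit also remains open in the window between the aliasing threshold and $\omega R=C\sqrt M$, where the curvature of the arcs can no longer be neglected.

Lemma \ref{lem:beam} depends on the detectors near some point lying close to a family of equally spaced parallel planes. Other configurations surveyed in \cite{HMS} may have the same defect. An explicit array that is as accurate as the Fibonacci spiral at low frequencies, and as incoherent as a random array at high frequencies, would be well suited to this inverse source problem.

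\begin{thebibliography}{99}

\bibitem{ABD} C.~Aistleitner, J.~S. Brauchart, and J.~Dick. Point sets on the sphere $\mathbb S^2$ with small spherical cap discrepancy. \emph{Discrete Comput. Geom.}, 48:990--1024, 2012.

\bibitem{BBM} A.~Bangun, A.~Behboodi, and R.~Mathar. Sensing matrix design and sparse recovery on the sphere and the rotation group. arXiv:1904.11596, 2019.

\bibitem{Beck} J.~Beck. Sums of distances between points on a sphere---an application of the theory of irregularities of distribution to discrete geometry. \emph{Mathematika}, 31:33--41, 1984.

\bibitem{BD} T.~Blumensath and M.~E. Davies. Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 27:265--274, 2009.

\bibitem{DL} J.~S. Donato and H.~W. Levinson. Structured iterative hard thresholding with on- and off-grid applications. arXiv:2012.12783, 2020.

\bibitem{DS} D.~L. Donoho and P.~B. Stark. Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.}, 49:906--931, 1989.

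\bibitem{FN} A.~Fannjiang and C.~Nguyen. Certified spherical MUSIC for 3D localization under adversarial subspace perturbations. arXiv:2609.03264, 2026.

\bibitem{GR} I.~S. Gradshteyn and I.~M. Ryzhik. \emph{Table of Integrals, Series, and Products}. Academic Press, 7th edition, 2007.

\bibitem{HN} J.~H. Hannay and J.~F. Nye. Fibonacci numerical integration on a sphere. \emph{J. Phys. A}, 37:11591--11601, 2004.

\bibitem{HW} W.~W. Hansen and J.~R. Woodyard. A new principle in directional antenna design. \emph{Proc. IRE}, 26:333--345, 1938.

\bibitem{HMS} D.~P. Hardin, T.~J. Michaels, and E.~B. Saff. A comparison of popular point configurations on $\mathbb S^2$. arXiv:1607.04590, 2016.

\bibitem{Ishimaru} A.~Ishimaru. Theory of unequally-spaced arrays. \emph{IRE Trans. Antennas Propag.}, 10:691--702, 1962.

\bibitem{JNR} P.~Jaming, F.~Negreira, and J.~L. Romero. The Nyquist sampling rate for spiraling curves. arXiv:1811.01771, 2018.

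\bibitem{Landau} L.~J. Landau. Bessel functions: monotonicity and bounds. \emph{J. London Math. Soc.}, 61:197--215, 2000.

\bibitem{Lo} Y.~T. Lo. A mathematical theory of antenna arrays with randomly spaced elements. \emph{IEEE Trans. Antennas Propag.}, 12:257--268, 1964.

\bibitem{Maleki} A.~Maleki. Coherence analysis of iterative thresholding algorithms. arXiv:0904.1193, 2009.

\bibitem{DLMF} F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem{Sambon} B.~Sambon, G.~Monnoyer, L.~Vandendorpe, and C.~Oestges. Resolution-aliasing trade-off in near-field localisation. arXiv:2602.01947, 2026.

\bibitem{SP} R.~Swinbank and R.~J. Purser. Fibonacci grids: a novel approach to global modelling. \emph{Q. J. R. Meteorol. Soc.}, 132:1769--1793, 2006.

\bibitem{Wang} Y.~Wang, J.~Zeng, Z.~Peng, X.~Chang, and Z.~Xu. Linear convergence of adaptively iterative thresholding algorithms for compressed sensing. \emph{IEEE Trans. Signal Process.}, 63:2957--2971, 2015.

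\bibitem{Watson} G.~N. Watson. \emph{A Treatise on the Theory of Bessel Functions}. Cambridge University Press, 2nd edition, 1944.

\end{thebibliography}

\end{document}
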